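# A Redundancy-Capacity Theorem for Information Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability distributions can be clustered around $k$ centers so as to minimize either the maximum or the average Kullback-Leibler (KL) divergence to the nearest center. For $k=1$ these objectives are dual: by the redundancy-capacity theorem, the optimal maximum cost equals the optimal average cost under the least favorable weighting of the inputs. In a metric space, an approximate duality holds for every $k$. For KL, the known comparisons deteriorate as the input or the alphabet grows.

We determine how much of this duality survives. For arbitrary inputs, the maximum cost with $2k$ centers is $O(\log\log k)$ times the least favorable average cost with $k$ centers, and this is tight. With $k\cdot\mathrm{poly}(\log k,1/\epsilon)$ centers the factor becomes $1+\epsilon$, and a polylogarithmic overhead is necessary. Likewise, the linear programming relaxation of KL $k$-center has integrality gap $\Theta(\log\log k)$. Our lower bound also shows that KL $k$-center with unrestricted centers has no $o(\log\log n)$-approximation unless NP has randomized quasi-polynomial time algorithms.

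## 1 Introduction

Let $P=\{p^1,\dots,p^n\}$ be a set of distributions on $[d]$, and let $\mathrm{KL}(p,c)=\sum_i p_i\ln(p_i/c_i)$. Chaudhuri and McGregor [10] studied two problems in which $k$ distributions are chosen to represent $P$. The first, $\mathrm{MMC}_{\mathrm{KL}}$, has optimum

$$\mathrm{Max}_k=\min_{c^1,\dots,c^k}\ \max_{j}\ \min_i \mathrm{KL}(p^j,c^i).$$

The second, $\mathrm{MTC}_{\mathrm{KL}}$, replaces the maximum over $j$ by a sum. If an adversary weights the inputs by a distribution $\pi$, its optimum becomes

$$\mathrm{Avg}_k=\sup_\pi\ \min_{c^1,\dots,c^k}\ \sum_j\pi_j\min_i \mathrm{KL}(p^j,c^i).$$

Clearly $\mathrm{Avg}_k\le \mathrm{Max}_k$. This paper is about the converse. We study it through the standard relaxation of $k$-center. Write $B_R(p)=\{c:\mathrm{KL}(p,c)\le R\}$.

**Definition 1** *An $(R,K)$-cover is a finitely supported probability measure $\mu$ on centers such that $\mu(B_R(p))\ge 1/K$ for all $p\in P$. $\mathrm{Frac}_K$ is the infimum of the $R$ for which one exists.*

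**Why compare the two objectives?** The divergence $\mathrm{KL}(p,c)$ is the redundancy of compressing a source $p$ with a code designed for $c$. The identity $\mathrm{Max}_1=\mathrm{Avg}_1$ is the redundancy-capacity theorem of Gallager, Ryabko, and Davisson and Leon-Garcia [13]. It says that whenever no single code suits every source, some prior on the sources proves this. We ask whether priors still suffice when $k$ codes may be stored, which is the setting that motivated [10].

The question is also one of derandomization. If a random list of $k$ codes has expected redundancy at most $R$ on each source, then $\mathrm{Avg}_k\le R$. A converse replaces the random list by a fixed one.

**Why is this a question of metric structure?** In a metric space, take a maximal set of inputs that are pairwise more than $2R$ apart. Their $R$-balls are disjoint, so an $(R,k)$-cover permits at most $k$ of them. Hence $\mathrm{Max}_k\le2\,\mathrm{Frac}_k$. This is the duality between covering and packing that underlies $k$-center algorithms [15]. KL has no triangle inequality, even in a relaxed form [10], so the argument does not apply.

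Some slack in the number of centers is needed when comparing with $\mathrm{Avg}_k$, just as it is for metrics.

**Example 1** *Let $P$ consist of $k+1$ distinct point masses. Then $\mathrm{Max}_k=\ln 2$. Merging the two lightest inputs shows that $\mathrm{Avg}_k\le (2\ln2)/(k+1)$.*

### 1.1 Prior Work on Clustering and Covering

**KL-clustering:** The approximation factors in [10] are $O(\log n)$ for $\mathrm{MTC}_{\mathrm{KL}}$ and $O(\min(\log n,\log d))$ for $\mathrm{MMC}_{\mathrm{KL}}$. The latter argument also bounds $\mathrm{Max}_k/\mathrm{Frac}_k$ by the same factor. The best published hardness factor we know for $\mathrm{MMC}_{\mathrm{KL}}$ is about $3.32$ [10, 1], and $\mathrm{MTC}_{\mathrm{KL}}$ is APX-hard [11]. A reduction from SET-COVER appears in [10], but it requires the centers to be input points. KL covers whose size depends on the dimension are constructed in [12].

**Rounding fractional covers:** Under a directed triangle inequality, the relaxation can be rounded with loss $O(\log^* k)$ [5]. The work closest to our $(1+\epsilon)$ result is by Alon, Hanneke, Moran and Waknine [4]. They round fractional covers in Hamming space, with a slight increase in radius and a dimension-independent number of centers. For KL there is a further obstacle: a small sample from $\mu$ may have infinite cost.

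**Example 2** *Let $\mu$ be uniform on $c^1,\dots,c^d$, where $c^i$ is uniform on $[d]\setminus\{i\}$. Let $P$ consist of the uniform distributions on subsets of size $d/2$. Then $\mu$ is a $(\ln 2,2)$-cover, yet any $d/2$ of its centers leave some input at infinite divergence.*

**Lower bounds for nets:** Alon [2] proved superlinear lower bounds on $\epsilon$-nets for lines. Balogh and Solymosi [6] strengthened them using random subsets of grids and hypergraph containers. We follow their strategy, with a container argument of Campos and Samotij [9]. Our point-line geometry draws on the short code [7] and on the use of low-rank symmetric matrices by Khot and Saket [18].

### 1.2 Our Contributions

All implied constants are absolute. In particular, our upper bounds do not depend on $n$, on $d$, or on how small the probabilities are.

1. *A Redundancy-Capacity Theorem for $k$ Centers:* We prove that $\mathrm{Max}_{k'}\le(1+\epsilon)\mathrm{Avg}_k$ for some $k'=O(k\epsilon^{-3}\log^4(2k/\epsilon))$.

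2. *The Duality Gap:* We prove that
$$\mathrm{Max}_k\le O(\log\log k)\,\mathrm{Frac}_k\qquad\text{and}\qquad \mathrm{Max}_{2k}\le O(\log\log k)\,\mathrm{Avg}_k .$$
Both bounds are tight, even if $k(\ln k)^{1/25}$ centers are allowed on the left. The upper bound is constructive, and turns any algorithm for $\mathrm{MTC}_{\mathrm{KL}}$ into a bi-criteria algorithm for $\mathrm{MMC}_{\mathrm{KL}}$.

3. *Hardness Results:* We reduce hypergraph vertex cover to $\mathrm{MMC}_{\mathrm{KL}}$ with unrestricted centers and obtain a hardness factor of $\Omega(\log\log n)$. Under the stated assumption this excludes every constant factor. We do not claim that it is the best possible hardness factor.

**Notation:** $\Delta$ is the probability simplex, $\lg$ is the base-two logarithm, and $\ln^+=\max(\ln,0)$. Operations on vectors and inequalities between them are coordinatewise.

## 2 Information Geometry

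We extend $\mathrm{KL}(p,u)$, by the same formula, to nonnegative vectors $u$ of total mass at most one. Let $\mathrm{He}(p,u)=\|\sqrt p-\sqrt u\|_2^2$. Both divergences are jointly convex, and $\sqrt{\mathrm{He}}$ is a metric. Summing $p_i\ln(p_i/u_i)\ge 2p_i-2\sqrt{p_iu_i}$ gives

$$\mathrm{He}(p,u)\le \mathrm{KL}(p,u).\tag{1}$$

The first two lemmas bound the effect of mixing a center with nearby distributions.

**Lemma 2** *For $p,c,a\in\Delta$ and $0<\delta\le1/2$,*
$$\mathrm{KL}(p,(1-\delta)c+\delta a)\le(1+2\delta)\mathrm{KL}(p,c)+2\delta\,\mathrm{He}(c,a).$$

**Proof:** Assume that $\mathrm{KL}(p,c)$ is finite and let $y=(c+a)/2$. By Jensen's inequality,
$$\mathrm{KL}(p,y)-2\mathrm{KL}(p,c)=\sum_i p_i\ln\frac{c_i^2}{p_iy_i}\le\ln\sum_i\frac{c_i^2}{y_i}\le\sum_i\frac{(c_i-a_i)^2}{2(c_i+a_i)}\le \mathrm{He}(c,a).$$
Now apply convexity to $(1-\delta)c+\delta a=(1-2\delta)c+2\delta y$. ■

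The next lemma is in the spirit of [10, Lemma 18], but it needs no bound on $p/y$.

**Lemma 3** *If $p,c,y\in\Delta$ and $y\ge c/t$ with $t\ge1$, then*
$$\mathrm{KL}(p,y)\le \mathrm{KL}(p,c)+(9+4\ln t)\,\mathrm{He}(p,y).$$

**Proof:** On $\Delta$, KL is the sum over coordinates of $\phi(a,b)=a\ln(a/b)-a+b\ge0$. Let $h_i=(\sqrt{p_i}-\sqrt{y_i})^2$. If $p_i\le4y_i$, then $\phi(p_i,y_i)\le(p_i-y_i)^2/y_i\le9h_i$. Otherwise $p_i\le4h_i$, and
$$\phi(p_i,y_i)\le\phi(p_i,c_i)+p_i\ln t+y_i\le\phi(p_i,c_i)+(4\ln t+1)h_i .$$
Summing over $i$ proves the lemma. ■

**Properties of Fractional Covers:** The quantities $\mathrm{Avg}$ and $\mathrm{Frac}$ bound each other.

**Lemma 4** *(a) For $0<\delta<1$, $\mathrm{Frac}_{k/\delta}\le \mathrm{Avg}_k/(1-\delta)$.*

*(b) If $K\ge e$ and $k\ge1+K\ln\ln K$, then $\mathrm{Avg}_k\le \mathrm{Frac}_K+1$.*

**Proof:** (a) Let $R>\mathrm{Avg}_k/(1-\delta)$. For every $\pi$, Markov's inequality shows that the optimal $k$ centers serve weight at least $\delta$ within divergence $R$. One of them therefore serves weight at least $\delta/k$. Since $P$ has finitely many subsets, the minimax theorem for finite games gives an $(R,k/\delta)$-cover.

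(b) Given an $(R,K)$-cover $\mu$, use $k-1$ independent samples from $\mu$ together with its mean $\bar c$. Fix $p\in P$ and let $b$ be the mean of $\mu$ conditioned on $B_R(p)$. Then $\mathrm{KL}(p,b)\le R$ and $\bar c\ge b/K$, so $\mathrm{KL}(p,\bar c)\le R+\ln K$. The expected cost of $p$ is at most $R+e^{-(k-1)/K}\ln K\le R+1$. Now average over any $\pi$. ■

## 3 From Average to Maximum Distortion

This section proves the following two theorems.

**Theorem 5** *For every $P$, $k\ge1$ and $0<\epsilon\le1$, there is $k'=O(k\epsilon^{-3}\log^4(2k/\epsilon))$ such that $\mathrm{Max}_{k'}\le(1+\epsilon)\mathrm{Avg}_k$.*

**Theorem 6** *For every $P$ and $k\ge3$, $\mathrm{Max}_k\le O(\log\log k)\,\mathrm{Frac}_k$ and $\mathrm{Max}_{2k}\le O(\log\log k)\,\mathrm{Avg}_k$.*

We round a cover in three steps. We first mix each center with a local average of the others, which removes the obstacle in Example 2. We then show that a sample of the smoothed centers serves every input. Finally, we merge nearby members of the sample.

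### 3.1 Smoothing the Centers

Fix $R>0$, $K\ge2$, $0<\epsilon\le1$ and an $(R,K)$-cover $\mu$. After deleting useless centers and renormalizing, we may assume that every center of $\mu$ lies in $B_R(p)$ for some $p\in P$. Put $\mathrm{dist}(c,c')=\sqrt{\mathrm{He}(c,c')/R}$. By (1), two members of the same ball $B_R(p)$ are at distance at most $2$.

For each center $c$ of $\mu$, let
$$a(c)=\frac1{Z(c)}\sum_{c'}\mu(c')\,e^{-\mathrm{dist}(c,c')}\,c',$$
where $Z(c)$ is the normalizing constant. Note that $e^{-2}/K\le Z(c)\le1$. With $\delta=\epsilon/(20K)$ and $\Lambda=8e^2K/\epsilon$, define
$$\tilde c=(1-\delta)c+\delta a(c),\qquad u(c)=(1-\delta)\min\{c,\Lambda a(c)\}+\delta a(c).$$
Our solutions use the distributions $\tilde c$. The truncated vectors $u(c)\le\tilde c$ appear only in the analysis, and they all have the same support.

Call $c$ *good* for $p$ if $c\in B_R(p)$ and $\mathrm{KL}(p,u(c))\le(1+\epsilon)R$. Call it *bad* for $p$ if $\mathrm{KL}(p,u(c))>(1+2\epsilon)R$. A center may be neither. Let $L=\ln(e^4\Lambda/\delta)=O(\log(K/\epsilon))$.

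**Lemma 7** *(a) $\mathrm{He}(c,\tilde c)\le R$.*

*(b) If $\mathrm{dist}(c,c')\le2$, then $|\ln(u(c)/u(c'))|\le L$ on the common support.*

*(c) For each $p\in P$, the good centers have $\mu$-measure at least $1/(2K)$.*

**Proof:** Convexity and the bound $x^2e^{-x}\le4e^{-2}$ for $x\ge 0$ give $\mathrm{He}(c,a(c))\le4KR$. Hence $\mathrm{He}(c,\tilde c)\le4\delta KR\le R$, which is (a).

For (b), moving from $c$ to $c'$ changes each weight, and the normalizing constant, by a factor of at most $e^2$. Thus $a(c)\le e^4a(c')$. Now use $\delta a(c)\le u(c)\le\Lambda a(c)$.

For (c), draw $c$ from $\mu$ conditioned on $B_R(p)$, and let $b=\mathbb E\,c$. By Lemma 2,
$$\mathrm{KL}(p,\tilde c)\le(1+2\delta+8\delta K)R\le(1+\epsilon/2)R.$$
We have $u(c)\ge\tilde c\cdot\min\{1,\Lambda a(c)/c\}$ and $a(c)\ge b/(e^2K)$. Therefore
$$\mathrm{KL}(p,u(c))\le(1+\epsilon/2)R+\sum_ip_i\ln^+\frac{\epsilon c_i}{8b_i}.\tag{2}$$
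For all $z>0$ we have $\ln^+(\epsilon z/8)\le(\epsilon/8)(z-1-\ln z)$. Indeed, the left side vanishes for $z\le8$. For $z>8$ it is at most $\epsilon z/(8e)$, while $z-1-\ln z\ge z/2$.

Since $\mathbb E\,c_i/b_i=1$, the sum in (2) has expectation at most
$$\frac\epsilon8\,\mathbb E\sum_ip_i\ln\frac{b_i}{c_i}=\frac\epsilon8\big(\mathbb E\,\mathrm{KL}(p,c)-\mathrm{KL}(p,b)\big)\le\frac{\epsilon R}8.$$
By Markov's inequality, $c$ is good with probability at least $1/2$. ■

### 3.2 Sampling the Centers

A set $S$ of centers is *shattered* if, for every $S'\subseteq S$, there is $p\in P$ for which all of $S'$ is good and all of $S\setminus S'$ is bad. The next lemma removes the dependence on $n$ and $d$. The reason behind it is that one sample from an input within $R$ of a known center carries at most $R$ nats of information.

**Lemma 8** *A shattered set has at most $v=400L^2/\epsilon^2+2$ elements.*

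**Proof:** Suppose that $c^0$ and $r\ge1$ pairs $c^{i,+},c^{i,-}$ form a shattered set. All of these centers are good for one input. So they are pairwise at distance at most $2$, and their vectors $u(\cdot)$ are pairwise within $2\sqrt{2R}$ in the metric $\sqrt{\mathrm{He}}$.

For $\sigma\in\{+,-\}^r$, choose $p^\sigma$ for which $c^0$ and every $c^{i,\sigma_i}$ are good and every $c^{i,-\sigma_i}$ is bad. Let $\sigma$ be uniform and let $X\sim p^\sigma$. Since the signs are independent,
$$\sum_iI(\sigma_i;X)\le I(\sigma;X)\le\mathbb E\,\mathrm{KL}(p^\sigma,c^0)\le R.$$
Fix $i$ with $I(\sigma_i;X)\le R/r$. Let $p^\pm$ be the law of $X$ given $\sigma_i=\pm$, and let $\bar p$ be the law of $X$. By (1),
$$\mathrm{He}(p^+,p^-)\le2\mathrm{KL}(p^+,\bar p)+2\mathrm{KL}(p^-,\bar p)\le4R/r.$$

Write $u^\pm=u(c^{i,\pm})$ and $g=\ln(u^+/u^-)$. The definitions of good and bad give $\sigma_i\langle p^\sigma,g\rangle\ge\epsilon R$. Averaging and applying Cauchy-Schwarz,
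$$2\epsilon R\le\langle p^+-p^-,g\rangle\le2\sqrt{R/r}\,\big(\|g\sqrt{p^+}\|_2+\|g\sqrt{p^-}\|_2\big).\tag{3}$$
Let $w=\min\{u^+,u^-\}$. Then $|g|\sqrt w\le2|\sqrt{u^+}-\sqrt{u^-}|$, and $|g|\le L$ by Lemma 7(b). Hence
$$|g|\sqrt{p^\pm}\le L|\sqrt{p^\pm}-\sqrt w|+|g|\sqrt w\le L|\sqrt{p^\pm}-\sqrt{u^\pm}|+(L+2)|\sqrt{u^+}-\sqrt{u^-}|.$$
By convexity, $\mathrm{He}(p^\pm,u^\pm)\le2R$. As $L\ge2$, each norm in (3) is at most $5L\sqrt{2R}$. It follows that $r\le200L^2/\epsilon^2$. ■

We need the following lemma of Alon, Hanneke, Holzman and Moran [3], and we include its short proof. A set of positions is shattered if every 0/1 pattern occurs on it.

**Lemma 9** *Suppose that $H\subseteq\{0,1,*\}^r$ shatters no set of more than $v$ positions. Then there is a set of at most $2^{v\lg^2(r+1)}$ binary vectors such that each $h\in H$ agrees with one of them away from its stars.*

**Proof:** Let $s(H')$ count the sets shattered by $H'\subseteq H$. If $H'_y$ denotes the members with value $y$ at a given position $i$, then $s(H'_0)+s(H'_1)\le s(H')$. This is because a set shattered by both parts is still shattered by $H'$ after adding $i$.

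Given $h$, start with $H'=H$ and scan the positions. At each position, guess the $y$ with the larger $s(H'_y)$, breaking ties towards $0$. If $h$ has value $1-y$ there, correct the guess and replace $H'$ by $H'_{1-y}$. Each correction at least halves $s(H')$, which starts at most $(r+1)^v$ and stays positive. The resulting vector is determined by the at most $v\lg(r+1)$ corrected positions. ■

**Lemma 10** *Draw $N=\lceil CK\epsilon^{-2}\ln^4(2K/\epsilon)\rceil$ independent centers from $\mu$, where $C$ is a large constant. With probability at least $3/4$, every $p\in P$ has a sampled center $c$ with $\mathrm{KL}(p,\tilde c)\le(1+2\epsilon)R$.*

**Proof:** We use double sampling, as in [16]. If the conclusion fails, the whole sample is bad for some $p$. Draw $N$ more centers. By Lemma 7(c) and Chebyshev's inequality, with probability at least $1/2$, at least $N/(4K)$ of them are good for this $p$.

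Now fix the $2N$ draws, and swap the $i$-th members of the two samples independently with probability $1/2$. Each input labels each draw $1$ (good), $0$ (bad) or $*$. Lemmas 8 and 9 apply to these labelings. A fixed binary vector has only zeros on the first sample and at least $N/(4K)$ ones on the second with probability at most $2^{-N/(4K)}$. The failure probability is therefore at most
$$2\cdot2^{v\lg^2(2N+1)-N/(4K)},$$
which is at most $1/4$ when $C$ is large. ■

**Proof of Theorem 5:** Apply Lemma 4(a) with $\delta=\epsilon/6$. Then apply Lemma 10 with accuracy $\epsilon/6$, $K=6k/\epsilon$ and any $R>\mathrm{Frac}_K$. The number of centers does not depend on $R$, and $(1+\epsilon/3)/(1-\epsilon/6)\le1+\epsilon$. ■

### 3.3 Merging the Centers

**Proof of Theorem 6:** Let $\mu$ be an $(R,k)$-cover and take $\epsilon=1$. Choose a maximal set of inputs, called leaders, whose balls $B_R$ are pairwise disjoint.

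Assign each center $c$ of $\mu$ to a leader as follows. If $c$ lies in a leader's ball, use that leader. Otherwise take $p\in P$ with $c\in B_R(p)$, and use a leader whose ball meets $B_R(p)$. In either case $c$ is at distance at most $3$ from its leader, so $\tilde c$ is at distance at most $4$. The $i$-th leader receives mass $\mu_i\ge1/k$.

Draw the sample of Lemma 10. By a Chernoff bound, leader $i$ receives more than $2N\mu_i$ sampled centers with probability at most $e^{-N/(3k)}\le1/(4k)$. So with probability at least $1/2$, no leader does, and the conclusion of Lemma 10 also holds.

Split the sampled centers of leader $i$ into at most $\lfloor k\mu_i\rfloor$ batches of size at most $t=\lceil4N/k\rceil=O(\log^4k)$. This is possible because $\lfloor k\mu_i\rfloor\ge k\mu_i/2$. Output the average of the $\tilde c$ in each batch. There are at most $k$ batches in all.

Given $p$, take a sampled $c$ with $\mathrm{KL}(p,\tilde c)\le3R$, and let $y$ be the average of its batch. Every smoothed center in the batch is at distance at most $\sqrt3+8\le10$ from $p$. Thus $\mathrm{He}(p,y)\le100R$. Since $y\ge\tilde c/t$, Lemma 3 gives
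$$\mathrm{KL}(p,y)\le3R+100(9+4\ln t)R=O(R\log\log k).$$
This proves the first bound. The second follows because $\mathrm{Frac}_{2k}\le2\mathrm{Avg}_k$ by Lemma 4(a). ■

The rounding is explicit. Counting real operations at unit cost, it gives the following reduction.

**Corollary 11** *Suppose that $\mathrm{MTC}_{\mathrm{KL}}$ has a polynomial-time $\alpha$-approximation on inputs of at most $2n$ points. Then in randomized polynomial time one can find $2k$ centers of maximum cost $O(\alpha\log\log k)\,\mathrm{Max}_k$.*

**Proof:** We use multiplicative weights. Give each input weight one, and repeat the following for $T=\lceil6\lg n\rceil$ rounds. Let $\pi$ be the normalized weights, and run the algorithm on $\lceil n\pi_j\rceil$ copies of each $p^j$. The $\pi$-average cost is at most $2\alpha\,\mathrm{Max}_k$. Find the least radius within which $3/4$ of the weight is served, which is at most $8\alpha\,\mathrm{Max}_k$. Halve the weights of the inputs served within this radius.

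The final total weight is at most $n(5/8)^T\le2^{-T/2}$, so every input was served in at least $T/2$ rounds. The uniform measure on the $kT$ centers is therefore an $(R,2k)$-cover, where $R$ is the largest radius used. Round it as above. (If $R=0$, there are at most $2k$ distinct inputs.) ■

## 4 A Matching Lower Bound

We now show that Theorem 6 is tight and that Theorem 5 needs a polylogarithmic overhead.

**Theorem 12** *There is $c_0>0$ such that, for every sufficiently large $k$, some instance has*
$$\mathrm{Frac}_k\le\ln2,\qquad \mathrm{Avg}_k\le2,\qquad \mathrm{Max}_{k'}\ge c_0\ln\ln k\quad\text{for all }k'\le k(\ln k)^{1/25}.$$

The inputs will be lines in a finite geometry. Each point gives a center that serves the lines through it at cost $\ln2$. In Section 4.1 we show that an arbitrary center, even at a much larger cost, serves only the lines through a few points. In Section 4.2 we select lines that are easy to pierce fractionally and hard to pierce integrally.

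### 4.1 Points and Lines

Fix integers $\rho\ge36$ and $m\ge1$, and set
$$s=10\rho,\qquad M=2^s,\qquad t=2^{4\rho+2},\qquad q=2^m.$$
View $E=\mathbb F_2\times\mathbb F_q^{\,t}$ as a vector space over $\mathbb F_2$, with coordinates indexed by $0,\dots,t$. For $\alpha\in\mathbb F_q$, let $h(\alpha)=(1,\alpha,\dots,\alpha^t)\in E$. These are the parity-check columns of an extended BCH code. Any $t+1$ of them are linearly independent, by the Vandermonde determinant. For $z$ in the dual space $E^*$, write $z(\alpha)$ for $z(h(\alpha))\in\mathbb F_2$.

A *word* is a function $w:\mathbb F_q\to\mathbb F_2^s$, and its *weight* is the size of its support. It defines an $\mathbb F_2$-linear map
$$[w]:E^*\to\mathbb F_2^s\otimes E,\qquad [w](z)=\sum_\alpha z(\alpha)\,w(\alpha)\otimes h(\alpha).$$
Let $G_0$ be the space of all these maps. It is far smaller than the space of words when $m$ is large. Nevertheless, its low-rank members all come from sparse words.

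**Lemma 13** *If $[w]$ has rank at most $\rho$, then $[w]=[w']$ for a word $w'$ of weight at most $\rho$.*

**Proof:** First suppose that $w$ takes values in $\mathbb F_2$. Let $S(e)=\sum_\alpha w(\alpha)\alpha^e$, with $0^0=1$. Then $S(2e)=S(e)^2$. The rank bound lets us write
$$\sum_\alpha w(\alpha)\,h(\alpha)\otimes h(\alpha)=\sum_{\nu=1}^\rho x^\nu\otimes y^\nu$$
with $x^\nu,y^\nu\in E$. Applying the $\mathbb F_2$-bilinear map $(x,y)\mapsto x_a^{2^i}y_b$ gives
$$S(a2^i+b)=\sum_{\nu=1}^\rho(x^\nu_a)^{2^i}y^\nu_b\qquad(0\le a,b\le t,\ i\ge0).\tag{4}$$

*Step 1: a candidate support.* By (4) with $i=0$, the matrix $(S(a+b))_{a\le\rho,\,b\le t}$ has dependent rows. So some monic polynomial $f$ of degree $r\le\rho$ satisfies $\sum_af_aS(a+b)=0$ for $0\le b\le t$.

Let $\overline{\mathbb F}$ be the algebraic closure of $\mathbb F_q$. Define a linear functional $\lambda$ on $\overline{\mathbb F}[X]/(f)$ by $\lambda(X^e)=S(e)$ for $e<r$. The recurrence extends this identity to all $e\le t$. Since $S(2e)=S(e)^2$ and $2r\le t$, we get $\lambda(g^2)=\lambda(g)^2$ for every $g$. Thus $\lambda$ vanishes on nilpotents and equals $0$ or $1$ on idempotents.

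Every $g$ equals $\sum_\beta g(\beta)e_\beta$ plus a nilpotent, where $\beta$ ranges over the roots of $f$ and $e_\beta$ is the corresponding idempotent. Hence $\lambda(g)=\sum_{\beta\in A}g(\beta)$ for a set $A\subset\overline{\mathbb F}$ of size at most $\rho$. The sequence
$$F(e)=S(e)+\sum_{\beta\in A}\beta^e$$
therefore vanishes for $e\le t$.

*Step 2: $F(a2^i+b)=0$ for all $a,b\le t$ and $i\ge0$.* For fixed $a$ and $b$, equation (4) shows that this sequence in $i$ has the form $\sum_{\nu\le2\rho}\xi_\nu^{2^i}\zeta_\nu$. Such a sequence is zero once it vanishes at $i=1,\dots,2\rho$. To see this, expand in a basis so that the $\xi_\nu$ are independent over $\mathbb F_2$. Their Moore matrix $(\xi_\nu^{2^i})$ is then nonsingular.

We induct on $j=\max(a,b)$, and we need only consider $1\le i\le2\rho$. If $j<2^{2\rho+1}$, then $a2^i+b\le t$ and Step 1 applies. Otherwise, write $a2^i+b=a'2^{i+1}+b'$ with $0\le b'<2^{i+1}$. Then $b'<j$ and $a'\le a/2+b/4<j$, so the induction hypothesis applies.

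*Step 3: the candidate is correct.* Since $\alpha^q=\alpha$ on $\mathbb F_q$, we have $S(q+b)=S(1+b)$. Step 2 with $a=1$ and $i\in\{0,m\}$ now gives $\sum_{\beta\in A}(\beta^q+\beta)\beta^b=0$ for $b\le t$. By the Vandermonde determinant, $A\subseteq\mathbb F_q$.

Every $\mathbb F_2$-linear functional on $\mathbb F_q$ has the form $x\mapsto\sum_{i<m}(\gamma x)^{2^i}$. So each coordinate of $[w](z)$ is a linear combination of the values $S(a2^i+b)$, with coefficients that depend only on $z$. Step 2 then shows that $[w]=[\mathbf 1_A]$.

For a general word, apply this argument to each of the $s$ components, obtaining sets $A_1,\dots,A_s$. By independence, every $z\in\ker[w]$ vanishes on every $A_j$. If $\bigcup_jA_j$ had more than $\rho$ elements, the kernel would have codimension greater than $\rho$. ■

The *points* of our geometry are the members of $G_0$. The *lines in direction $\alpha$* are the cosets of
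$$U_\alpha=\{[w]:\mathrm{supp}\,w\subseteq\{\alpha\}\}.$$
By independence, $|U_\alpha|=M$ and $U_\alpha\cap U_\beta=\{0\}$ for $\alpha\ne\beta$. Thus each line has $M$ points, each point is on $q$ lines, and two lines share at most one point. Moreover,
$$q\le|G_0|\le2^{s(1+tm)^2}.\tag{5}$$

The alphabet is $E^*\times(\mathbb F_2^s\otimes E)$. For a point $x$, let $c^x$ be uniform on its graph $\{(z,x(z)):z\in E^*\}$. For a line $\ell=x+U_\alpha$, let $p^\ell$ be uniform on $\{(z,x(z)):z(\alpha)=0\}$. This set does not depend on the choice of $x\in\ell$, and
$$\mathrm{KL}(p^\ell,c^x)=\ln2\qquad\text{for all }x\in\ell.\tag{6}$$

Let $G$ be a disjoint union of any number of copies of $G_0$, each with its own copy of the alphabet. Put $N=|G|$.

**Lemma 14** *For every distribution $c$, there is a set of at most $\sqrt M$ points that meets every line $\ell$ with $\mathrm{KL}(p^\ell,c)\le\rho/8$.*

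**Proof:** Call these lines *served*. Let $Z=|E^*|$ and $L=2^{\rho-4}$. Let $T$ be the set of symbols with $c$-mass at least $1/(LZ)$, so that $|T|\le LZ$. The symbols in $T$ contribute at least $p^\ell(T)-c(T)\ge-1$ to $\mathrm{KL}(p^\ell,c)$. The others contribute at least $(1-p^\ell(T))\ln L$. As $\rho\ge36$, every served line has $p^\ell(T)\ge3/4$. That is, at least $3Z/8$ symbols of its support lie in $T$.

Choose a point $x_\ell$ on each served line. Call two points *near* if they lie in the same copy and their difference has rank at most $\rho$. Among the $x_\ell$, select a maximal set of *anchors*, no two of which are near. The graphs of two anchors share at most $Z2^{-\rho-1}=Z/(32L)$ symbols. If there were $4L$ anchors, inclusion-exclusion would give
$$|T|\ge4L\cdot\frac{3Z}8-\frac{(4L)^2}2\cdot\frac Z{32L}>LZ.$$
So there are fewer than $4L$ anchors, and every $x_\ell$ is near one of them.

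Fix an anchor $x$. Call $v\in\mathbb F_2^s\otimes E$ *popular* if $(z,x(z)+v)\in T$ for at least $Z2^{-\rho-3}$ choices of $z$. There are at most $L2^{\rho+3}\le2^{2\rho}$ popular values.

Let $\ell$ be a served line in direction $\alpha$ with $x_\ell$ near $x$. By Lemma 13, $\ell$ contains a point $x+[w]$ where $w$ has weight at most $\rho$. Moving along $\ell$, we may assume that $w(\alpha)=0$. Let $H=\{z:z(\alpha)=0\}$ and $J=[w](H)$. Then $J$ is a subspace of size at most $2^\rho$.

Unpopular values of $[w](z)$ account for fewer than $|J|\,Z2^{-\rho-3}\le Z/8$ of the symbols of $p^\ell$ in $T$. Hence $[w](z)$ is popular for more than $Z/4=|H|/2$ elements $z\in H$. The fibers of a linear map have equal size, so more than half of $J$ is popular. It follows that every element of $J$ is a sum of two popular values.

By independence, some $z\in H$ equals $1$ on the whole support of $w$. So $J$ contains $\sum_\beta w(\beta)\otimes h(\beta)$. This vector determines $w$ among the words of weight at most $\rho$, because $2\rho\le t+1$. Thus there are at most $2^{4\rho}$ possibilities for $x+[w]$. Over all anchors we obtain at most $4L\cdot2^{4\rho}\le2^{5\rho}=\sqrt M$ points. ■

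### 4.2 Selecting the Lines

We describe the selection for an arbitrary hypergraph, since Section 5 will use it again. Let $\mathcal H$ be a $D$-uniform hypergraph on $V$ with $2\le D\le M/2$, and let $\tau\ge1$. Set
$$Q=M|V|,\qquad m=\lceil10D\lg Q\rceil,\qquad\Gamma=G\times V.$$
A set $I\subseteq\Gamma$ *activates* a line $\ell$ if the set $\{v:(x,v)\in I\text{ for some }x\in\ell\}$ contains an edge of $\mathcal H$. Let $W$ contain each element of $\Gamma$ independently with probability $1/(M\tau)$. Our instance is
$$P=\{p^\ell:W\text{ activates }\ell\}.$$

**Lemma 15** *Suppose that $\rho$ is sufficiently large and that every vertex cover of $\mathcal H$ has size at least $\tau$. Then, with probability at least $0.9$, $\mathrm{Max}_{k'}>\rho/8$ for all $k'\le N/M^{7/4}$.*

**Proof:** By Lemma 14, it suffices to show that no set $Y$ of at most $N/M^{5/4}$ points meets all the activated lines. Fix such a $Y$. Let $\mathcal J$ be the family of sets $I\subseteq\Gamma$ that activate only lines meeting $Y$. This family is closed under taking subsets. We will bound $\Pr[W\in\mathcal J]$.

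Let $\eta=Q^{-10}$. For $C\subseteq\Gamma$, let $C_\eta$ retain each element of $C$ independently with probability $\eta$.

**Claim 16** *If $|\Gamma\setminus C|\le\tau N/10$, then $\Pr[C_\eta\in\mathcal J]\le\exp(-\eta N/(8M^2))$.*

**Proof:** There are $Nq/M$ lines, and at most half of them meet $Y$. The average of $|(\ell\times V)\setminus C|$ over all lines is at most $\tau M/10$. So at least a quarter of the lines avoid $Y$ and satisfy $|(\ell\times V)\setminus C|<\tau M/2$.

On such a line, fewer than $\tau$ vertices $v$ have $(x,v)\notin C$ for at least $M/2$ points $x$. Some edge of $\mathcal H$ avoids these vertices. Since $D\le M/2$, we can pair the vertices of this edge with distinct points of the line, using only pairs in $C$. Call these $D$ pairs the *witness* of the line.

There are $b\ge Nq/(4M)$ witnesses. Any two share at most one element, and each element belongs to at most $q$ of them. No member of $\mathcal J$ contains a witness.

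Janson's inequality [17, Theorem 2.14] bounds the probability that $C_\eta$ contains no witness by $\exp(-A^2/(2B))$. Here $A=b\eta^D$ is the expected number of witnesses present. $B$ is the expected number of ordered intersecting pairs of witnesses present, including equal pairs. Since $q\eta^{D-1}\ge1$,
$$B\le b\eta^D+bDq\eta^{2D-1}\le2bDq\eta^{2D-1}.$$
Thus $A^2/(2B)\ge b\eta/(4Dq)\ge\eta N/(8M^2)$. ■

The second claim is the container argument of Campos and Samotij [9].

**Claim 17** *There is a family of at most $\exp(N/Q^5)$ subsets of $\Gamma$, each omitting more than $\tau N/10$ elements, such that every $I\in\mathcal J$ is contained in one of them.*

**Proof:** Let $\delta=Q^{-3}$ and $\Pi(S)=\Pr[S\cup\Gamma_\eta\in\mathcal J]$. For $S\in\mathcal J$, define
$$C(S)=\{g\in\Gamma:\Pi(S\cup\{g\})\ge(1-\delta)\Pi(S)\}.$$
Given $I\in\mathcal J$, start from $S=\emptyset$ and repeatedly add an element of $I\setminus C(S)$, until $I\subseteq C(S)$. Each step multiplies $\Pi(S)$ by less than $1-\delta$. Throughout,
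$$\Pi(S)\ge\Pr[\Gamma_\eta=\emptyset]\ge e^{-2\eta|\Gamma|}.$$
Hence $|S|\le\sigma$, where $\sigma=2Q^{-7}|\Gamma|$. The number of such sets is at most $(e|\Gamma|/\sigma)^\sigma\le\exp(N/Q^5)$.

It remains to show that $C=C(S)$ omits many elements. Let $X$ be $\Gamma_\eta$ conditioned on $S\cup\Gamma_\eta\in\mathcal J$. Given the rest of $X$, an element $g$ belongs to $X$ with probability $\eta$, unless $S\cup X\cup\{g\}\notin\mathcal J$. In that case it belongs with probability $0$. For $g\in C$, this exception has probability at most $\delta$.

Han's inequality [8, Theorem 4.9] states that the KL-divergence of a law from a product law is at most the sum, over coordinates, of the expected divergence of that coordinate given all the others. Apply it to $X\cap C$ given $X\setminus C$. On average, the divergence of this conditional law from the law of $C_\eta$ is at most
$$\delta|C|\ln\frac1{1-\eta}\le2\delta\eta|\Gamma|.$$
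The conditional law is supported on $\mathcal J$, so its divergence is at least $-\ln\Pr[C_\eta\in\mathcal J]$. Therefore
$$-\ln\Pr[C_\eta\in\mathcal J]\le\frac{2\eta N}{M^3}<\frac{\eta N}{8M^2}.$$
By Claim 16, $|\Gamma\setminus C|>\tau N/10$. ■

The set $W$ lies inside a given member of this family with probability at most $e^{-N/(10M)}$. There are at most $\exp(NM^{-5/4}\ln(eM^{5/4}))$ choices of $Y$. For large $M$, a union bound shows that some $Y$ meets all the activated lines with probability at most $e^{-N/(20M)}$. This is less than $0.1$, because $N\ge q\ge M^{20}$. ■

**Proof of Theorem 12:** Choose the largest $\rho$ for which $M^3\le\lg k$. Then $\rho=\Theta(\log\log k)$ and $M\ge2^{-10}(\lg k)^{1/3}$. Let $\mathcal H$ consist of all $(M/2)$-subsets of $V=[M]$, and let $\tau=M/2$. Every vertex cover has more than $\tau$ vertices.

Here $m=10Ms$ and $t=4M^{2/5}$, so (5) gives $|G_0|\le2^{M^3}\le k$ for large $k$. We can therefore choose the number of copies so that
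$$kM^{15/8}\le N\le2kM^{15/8}.$$

Since $\mathbb E|W|=2N/M$, some outcome satisfies both $|W|\le4N/M$ and the conclusion of Lemma 15. For this outcome, $\mathrm{Max}_{k'}>\rho/8$ whenever $k'\le kM^{1/8}$. For large $k$, this range includes all $k'\le k(\ln k)^{1/25}$.

Now choose $(x,v)\in W$ uniformly and take the center $c^x$. Each activated line carries at least $M/2$ pairs of $W$. By (6), this gives a $(\ln2,K)$-cover with $K=8N/M^2\le16kM^{-1/8}$. For large $k$ we have $K\le k$ and $1+K\ln\ln K\le k$. Hence $\mathrm{Frac}_k\le\ln2$, and Lemma 4(b) gives $\mathrm{Avg}_k\le1+\ln2$. ■

## 5 Hardness Results

The construction of Section 4 also carries small integral vertex covers to good clusterings. This gives hardness of approximation when the centers may be arbitrary distributions.

**Theorem 18** *There is $c_1>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm approximates $\mathrm{MMC}_{\mathrm{KL}}$ within a factor $c_1\ln\ln n$ on all large inputs. This holds even if the algorithm may use $k(\ln n)^{c_1}$ centers.*

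We use the reduction of Dinur, Guruswami, Khot and Regev [14] for hypergraphs of super-constant uniformity. For some constant $\gamma>0$, it maps a formula of size $n_0$, in time $2^{\mathrm{polylog}\,n_0}$, to a number $\kappa$ and a $D$-uniform hypergraph with $(\log n_0)^\gamma\le D\le\mathrm{polylog}\,n_0$. If the formula is satisfiable, there is a vertex cover of size at most $\kappa$. Otherwise, every vertex cover has size at least $\kappa D/4$.

**Proof:** Take the least $\rho$ with $M\ge2D$, so that $M\le2^{11}D$. Build the instance of Section 4.2 with $G=G_0$ and $\tau=\kappa D/4$. Set $k=\lfloor N/M^{15/8}\rfloor$.

The parameters $s$, $t$ and $m$ are polylogarithmic in $n_0$. By (5), the numbers $N$, $n$ and $d$, and the time needed for the construction, are all $2^{\mathrm{polylog}\,n_0}$. In particular, $M\ge(\ln n)^{\Omega(1)}$ and $\rho=\Omega(\log\log n)$.

Suppose that the formula is satisfiable, and let $V'$ be a vertex cover of size at most $\kappa$. Open the center $c^x$ for every $(x,v)\in W$ with $v\in V'$. Every activated line contains such a point, so by (6) the maximum cost is at most $\ln2$. The expected number of centers is at most
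$$\frac{\kappa N}{M\tau}\le\frac{2^{13}N}{M^2}.$$
For large $n_0$, Markov's inequality gives $\mathrm{Max}_k\le\ln2$ with probability at least $0.9$.

Suppose instead that the formula is unsatisfiable. By Lemma 15, with probability at least $0.9$, every set of at most $kM^{1/8}$ centers has maximum cost greater than $\rho/8$. For small enough $c_1$, an algorithm with the stated guarantee distinguishes the two cases. ■

## References

[1] M. R. Ackermann, J. Blömer, and C. Scholz. Hardness and non-approximability of Bregman clustering problems. *ECCC*, TR11-015, 2011.

[2] N. Alon. A non-linear lower bound for planar epsilon-nets. *Discrete & Computational Geometry*, 47, 2012.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[4] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

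[5] A. Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. In *IPCO*, 2001.

[6] J. Balogh and J. Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018.

[7] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 44(5), 2015.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.

[10] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.

[11] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

[12] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

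[13] L. D. Davisson and A. Leon-Garcia. A source matching approach to finding minimax codes. *IEEE Transactions on Information Theory*, 26(2), 1980.

[14] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5), 2005.

[15] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38, 1985.

[16] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[17] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[18] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *FOCS*, 2014.
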